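# The Finite-Sample Cost of Robust Adaptive Location Estimation in Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

We study estimation of a real location parameter when neither the error density nor the fraction of replaced observations is known. The errors are independent draws from a normal scale mixture or, more generally, from a symmetric unimodal density whose likelihood weight function is nonincreasing. For every such density, and failure probabilities between $e^{-n}$ and $1/3$, we determine the minimax error under total variation contamination, up to absolute constant factors in the error, the sample size and the contamination level. We then combine quadratic inference functions at all scales into one estimator that needs only the confidence level. Up to constants in the error and the contamination level, it matches the best estimator that knows both the density and the contamination level, at the cost of a factor $O(\log\log n)$ in sample size. In the worst case this factor is necessary, even when the density is known. The estimator has breakdown point at least 25%, and can be made asymptotically efficient at each density in the class with finite Fisher information.

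**Key Words:** Adaptive estimation; Contamination; Instance optimality; Normal scale mixture; Quadratic inference function.

## 1 Introduction

Park and Lindsay (1999) used the quadratic inference function (QIF) to combine the mean score with a bounded score. Their estimator is efficient at the normal model and has a 25% breakdown point. They simulated it at the normal, double exponential, logistic and Cauchy distributions, with and without outliers, against estimators designed for each distribution. All four distributions are normal scale mixtures (Andrews and Mallows, 1974). Their comparison raises a general question. At a given sample size, can one estimator be nearly as accurate as the best estimator designed for the actual error density and the actual amount of contamination?

Stone (1975) and Beran (1978) treat adaptation to a fixed symmetric density as $n\to\infty$. Finite-sample results are recent. Compton and Valiant (2025) attain the Hellinger modulus for mixtures of a bounded number of symmetric log-concave densities, with a polylogarithmic loss in sample size. They show that this is impossible over all symmetric unimodal densities. Han, Shetty and Shkrob (2026) cover normal observations with unknown variances, with a loss that is polylogarithmic in $n$ and in the range of the variances. Wang and Gao (2026) lose only a constant for symmetric log-concave densities. These guarantees concern uncontaminated samples. Absorbing a contamination level $\varepsilon$ into the Hellinger radius is not sharp, since at the normal model it gives an error of order $\sqrt\varepsilon$ instead of $\varepsilon$.

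For point estimation, ignorance of $\varepsilon$ is usually found to cost at most a constant (Rieder, Kohl and Ruckdeschel, 2008; Chen, Gao and Ren, 2018; Jain, Orlitsky and Ravindrakumar, 2022), although it is costly for confidence intervals (Luo and Gao, 2024). We show that a point estimator must pay a factor of order $\log\log n$ in sample size if it is to be optimal for each normal scale mixture. We also show that ignorance of the density adds nothing to this order. For identically distributed observations, the upper bound improves the polylogarithmic loss above already at $\varepsilon=0$, and it does not involve the range of the variances.

Section 2 defines the benchmark and an explicit critical scale. Section 3 constructs tests from QIFs. Section 4 proves that the critical scale determines the benchmark. The adaptive estimator is in Section 5, and the necessity of the factor $\log\log n$ is in Section 6. Our lower bounds allow observations to be replaced, as in Donoho and Huber (1983), and are not claimed for purely additive contamination. We do not optimize constants or study computation.

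## 2 Minimax Radius and Critical Scale

Throughout, $0<\delta\le1/3$ and $L=\log(1/\delta)>1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A *scale* is an integer power of 2. We write $f_\theta=f(\cdot-\theta)$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Estimators may be randomized and need only be universally measurable.

**Definition 1.** *The class $\mathcal F$ consists of the positive symmetric densities $f$ that are nonincreasing on $(0,\infty)$ and for which $u\mapsto\log f(\sqrt u)$ is convex on $(0,\infty)$.*

The last condition says that the likelihood weight function $-f'(x)/\{xf(x)\}$ is nonincreasing for $x>0$, where $f'$ is the right derivative. Mixtures of log-convex functions are log-convex, so $\mathcal F$ contains every normal scale mixture density.

**Definition 2.** *The **minimax radius** $R_f(m,\varepsilon,\delta)$ is the infimum of the numbers $r$ for which some estimator $T$ based on $m$ observations satisfies $P^m(|T-\theta|>r)\le\delta$ for all $\theta$ and all $P$ with $\mathrm{TV}(P,f_\theta)\le\varepsilon$.*

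The estimator $T$ may depend on $f$, $\varepsilon$ and $\delta$. To describe $R_f$, put
$$
N(s)=\int_{-s}^sf,\qquad H(s)=N(s)-2sf(s),\qquad J(s)=\frac{H(s)^2}{N(s)},\qquad \bar f(s)=\frac{N(s)}{2s}.
$$
Thus $H(s)$ is the excess mass above the level $f(s)$ (Müller and Sawitzki, 1991). Differentiation gives
$$
H'(s)=2s|f'(s)|,\qquad \bar f'(s)=-\frac{H(s)}{2s^2}. \tag{1}
$$
The first identity is Khinchine's representation. An error $X$ can be generated by drawing a *half-width* $S$ with distribution function $H$ and then drawing $X$ uniformly from $[-S,S]$.

**Definition 3.** *Given $\varepsilon,\eta>0$ and scales $h\le r$, let $a_s=rH(s)/s$ and*
$$
\Phi(h,r)=\sum_{h\le s\le r}\frac{J(s)}{\eta},\qquad
\Gamma(r)=\sum_{s\ge r}\min\Big\{\frac{a_s^2}{\eta N(s)},\frac{a_s}{\varepsilon}\Big\},
$$
*where both sums are over scales $s$ with $H(s)\ge\varepsilon$. The **critical scale** $\sigma_f(\varepsilon,\eta,L)$ is the smallest scale $\sigma$ such that, for every scale $r\ge\sigma$, some scale $h\le\sigma$ satisfies*
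$$
\Phi(h,r)+\Gamma(r)\ge1+\frac{\log_2(r/h)}{L}. \tag{2}
$$
*It is infinite if there is no such scale, as happens when $\varepsilon\ge1$.*

The left side of (2) measures the evidence against a location at distance $r$ from the truth. The term $\Gamma$ comes from features of $f$ wider than $r$, and $\Phi$ from a peak narrower than $r$. The logarithm is the cost of searching for that peak.

**Lemma 1.** *Let $f\in\mathcal F$ and $s>0$.*

(1) *$N(as)\le aN(s)$ for $a\ge1$, $H(2s)\le8H(s)$, and $J(s)/2\le J(2s)\le64J(s)$.*

(2) *$\int_s^{2s}|f'|\le4H(s)/s$ and $\int_s^{2s}f'^2/f\le48J(s)/s^2$.*

(3) *Any $\sigma$ with the property in Definition 3 has $N(\sigma)\ge\varepsilon/2$. The critical scale does not increase when $\varepsilon$ or $\eta$ decreases, or when $L$ increases.*

*Proof.* (1) Both $\bar f$ and $|f'(x)|/x$ are nonincreasing, and $H(s)=2\int_0^sx^2\{|f'(x)|/x\}\,dx$. This gives the first two assertions, and they imply the third.

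(2) By (1), $2s\int_s^{2s}|f'|\le H(2s)\le8H(s)$. The integral formula for $H$ also gives $|f'(s)|\le3H(s)/(2s^2)$. On $[s,2s]$ the ratio $|f'|/f$ is at most twice its value at $s$. Hence
$$
\int_s^{2s}\frac{f'^2}{f}\le\frac{3H(s)}{s^2}\cdot\frac{f(s)-f(2s)}{f(s)}.
$$
If $H(s)\ge N(s)/2$, bound the last fraction by $1\le 2H(s)/N(s)$. Otherwise $f(s)\ge N(s)/(4s)$, and the fraction is at most $16H(s)/N(s)$.

(3) The first assertion is clear if $H(\sigma)\ge\varepsilon$. Otherwise $\Phi(h,\sigma)=0$ and $\Gamma(\sigma)\ge1$, so
$$
\varepsilon\le\sigma\sum_{s\ge\sigma}\frac{H(s)}s\le2\sigma\int_\sigma^\infty\frac{H(u)}{u^2}\,du=2N(\sigma).
$$
Monotonicity follows from the definition. □

## 3 Hypothesis Testing using QIFs at All Scales

This section constructs two families of statistics for the hypothesis that the center is $t$. For a sample $\mathbf Y=(Y_1,\dots,Y_n)$ and a single score $g$, write
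$$
\mathrm{QIF}(g)=\frac{\{\sum_i g(Y_i)\}^2}{\sum_i g(Y_i)^2},\qquad
\mathrm{QIF}_+(g)=\frac{\{\sum_i g(Y_i)\}_+^2}{\sum_i g(Y_i)^2},
$$
with $0/0=0$. Let $M(t,s)=\#\{i:|Y_i-t|\le s\}$.

The first family tests symmetry. Let $\psi(u)=u(1-u^2)_+^2$ be Tukey's biweight. For scales $r$ and $\lambda\le1$, put $s_j=2^jr$ for $j\ge4$ and
$$
\hat\beta_j=\frac{\{\sum_i\psi'((Y_i-t)/s_j)\}_+}{M(t,s_j)},\qquad
\hat\lambda_j=\min(\lambda,2^{-j}\hat\beta_j),
$$
$$
\hat g(x)=\sum_{j\ge4}\hat\lambda_j\,\psi\Big(\frac{x-t}{s_j}\Big),\qquad
W(t,r,\lambda)=\tfrac12\mathrm{QIF}(\hat g).
$$
Each score is weighted by its estimated slope divided by a bound on its variance. The weights are then clipped, in the spirit of Huber (1965). Since $|\psi(u)|\le|u|1\{|u|\le1\}$, we have $\sum_j|\psi((x-t)/s_j)|\le2$. Therefore, for $0\le c_j\le\lambda$,
$$
\Big|\sum_jc_j\psi\Big(\frac{x-t}{s_j}\Big)\Big|\le2\lambda,\qquad
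\Big\{\sum_jc_j\psi\Big(\frac{x-t}{s_j}\Big)\Big\}^2\le2\sum_jc_j^2\,1\{|x-t|\le s_j\}. \tag{3}
$$

The second family tests unimodality. Put $v_i=r/8^i$. A *chain* for $(t,r)$ is a sequence of open intervals $I_1,\dots,I_\ell$, $\ell\ge1$, such that:

- $I_i$ has length $4v_i$ and midpoint in $v_i\mathbb Z$;
- $I_1$ lies in the shell $\{x:r/2<|x-t|\le4r\}$;
- $I_{i+1}$ lies in the half of $I_i$ that is farther from $t$.

Let $g_i$ equal $1$ on the far open half of $I_i$, $-1$ on the near open half, and $0$ elsewhere. Define
$$
U(t,r)=\sup_{\text{chains}}\ \sum_{i=1}^\ell\big\{\tfrac14\mathrm{QIF}_+(g_i)-5\big\}.
$$
Penalized multiscale tests of monotonicity appear in Dümbgen and Walther (2008), and multiscale tests of balance in Compton and Valiant (2024, 2025). Here evidence is added across scales, because each scale alone may carry too little.

Call the scale $r$ *active* at $t$ if the shell contains at least $\max\{1,M(t,4r)/50\}$ observations. If $r$ and $r'\ge8r$ are active, then $1\le M(t,4r)\le0.98M(t,4r')$. Thus at most $3(1+50\log n)$ scales are active at any $t$.

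**Definition 4.** *For $n\ge3$, the sample **accepts** $t$ at threshold $z$ if $U(t,r)\le z$ and $W(t,r,\lambda)\le z$ for every active $r$ and every scale $\lambda\in[1/n,1]$.*

**Lemma 2.** *Let the observations be independent with a common density that is symmetric and unimodal about $\theta$. For $y>0$,*
$$
P\{U(\theta,r)>y\}\le e^{-y},\qquad P\{W(\theta,r,\lambda)>y\}\le2e^{-y}.
$$
*The probability that $\theta$ is not accepted at threshold $z>0$ is at most $C(\log n)^2e^{-z}$.*

*Proof.* Condition on the distances $|Y_i-\theta|$, as in Efron (1969). The weights $\hat\lambda_j$ are then fixed, $\hat g$ is odd about $\theta$, and the signs of $Y_i-\theta$ are independent and symmetric. Hoeffding's inequality gives the bound for $W$.

For $U$, condition on whether each observation lies inside, in, or outside the shell, and fix a chain. Condition further on membership of the halves of $I_1,\dots,I_{i-1}$ and on membership of $I_i$. The values of $g_i$ at the observations in $I_i$ are then independent signs with nonpositive means. So $Q_i=\mathrm{QIF}_+(g_i)$ has conditional tail at most $e^{-q/2}$ at $q$, and the conditional mean of $e^{Q_i/4}$ is at most 2. Iteration gives $E\exp(\sum_iQ_i/4)\le2^\ell$. There are at most $50\cdot13^{\ell-1}$ chains of length $\ell$, and
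$$
\sum_{\ell\ge1}50\cdot13^{\ell-1}2^\ell e^{-5\ell}<1.
$$
Markov's inequality gives the bound for $U$.

In both arguments the initial conditioning determines whether $r$ is active. The rejection probability is therefore at most $C(\log n)e^{-z}\sum_rP(r\text{ is active})$, and the last sum is at most $C\log n$. □

The next lemma shows that the tests keep their power after arbitrary replacements.

**Lemma 3.** *There is an absolute constant $K_0\ge10$ with the following property. Let $\mathbf X$ be a sample of size $n$ from $f_\theta$, $f\in\mathcal F$. Let $z\ge1$, let $\lambda\le1$ be a scale, put $k=z/\lambda$, and suppose that*
$$
\sigma=\sigma_f(K_0k/n,\,K_0z/n,\,z)<\infty.
$$
*With probability at least $1-Ce^{-z}$, the following holds for all scales $r\ge\sigma$, all $t$ with $r<|t-\theta|\le2r$, and all $\mathbf Y$ differing from $\mathbf X$ in at most $k$ entries: for the sample $\mathbf Y$, the scale $r$ is active at $t$ and*
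$$
\max\{U(t,r),W(t,r,\lambda)\}>z+\log_2(r/\sigma).
$$

*Proof.* Move the origin to $\theta$. This translates the grids, which does not affect the argument. Put $\varepsilon=K_0k/n$, $\eta=K_0z/n$ and $p=\varepsilon/8^4$. The constants $c,C$ below do not depend on $K_0$.

*Counts.* Let $S_i$ be the half-width of $X_i$. Apply Chernoff's bound at the points where $N$ or $H$ equals $p(1.1)^i$, $i\ge0$, and interpolate by monotonicity. For large $K_0$, with probability at least $1-Ce^{-z}$,
$$
\begin{aligned}
\tfrac23nN(s)\le\#\{|X_i|\le s\}&\le\tfrac32nN(s)&&\text{whenever }N(s)\ge p,\\
\#\{S_i\le s\}&\ge\tfrac23nH(s)&&\text{whenever }H(s)\ge p.
\end{aligned}\tag{4}
$$
We work on this event, and take $K_0$ large enough that $k\le np/6$. Then
$$
\tfrac12nN(s)\le\#\{|Y_i|\le s\}\le2nN(s)\qquad\text{whenever }N(s)\ge p. \tag{5}
$$
By Lemma 1, (5) applies to every $s\ge\sigma/2$. The shell for $(t,r)$ contains $[-r/2,r/2]$, while $M(t,4r)\le2nN(6r)\le24nN(r/2)$. Hence $r$ is active.

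Fix $r$, put $y=z+\log_2(r/\sigma)$, and fix $h\le\sigma$ satisfying (2) with $L$ replaced by $z$. We treat $t\in[-2r,-r)$; positive $t$ is symmetric.

*The statistic $U$.* We show that, except with probability $e^{-y}$,
$$
U(t,r)\ge cn\eta\,\Phi(h,r)-C\{y+\log_2(r/h)\}. \tag{6}
$$
If the sum defining $\Phi$ is empty, this follows from $U\ge-5$. Otherwise let $h'$ be its smallest scale, and let $\ell$ be the first index with $v_\ell<h'$. Then $\ell\le1+\log_2(r/h)$. Lemma 1 gives $H(v_\ell/2)\ge p$ and $\sum_{i\le\ell}J(v_i)\ge c\eta\Phi(h,r)$.

Choose the midpoint of $I_i$ in $(-3v_i/2,-v_i/2]$. The far half of $I_i$ contains $(-v_i/2,v_i/2)$, and $I_i\subset(-4v_i,4v_i)$. These intervals form a chain for every $t\in[-2r,-r)$.

Let $M_i$ be the number of clean observations in $I_i$, and let $T_i$ be the number with half-width at most $v_i/2$. Each of the latter contributes $1$ to the sum of $g_i$. Let $Z_i$ be the contribution of the other clean observations, and put $\xi_i=(-Z_i)_+^2/M_i$.

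A uniform distribution centered at zero gives the far half of $I_i$ at least as much mass as the near half. Conditionally on the half-widths, the argument of Lemma 2 therefore gives $E\exp(\sum_i\xi_i/4)\le2^\ell$. So $\sum_i\xi_i\le4\ell+4y$ except with probability $e^{-y}$. By (4), $M_i\ge T_i\ge4k$. For the sample $\mathbf Y$ we obtain
$$
\mathrm{QIF}_+(g_i)\ge\frac{(T_i/2-\sqrt{\xi_iM_i})_+^2}{2M_i}
\ge\frac{T_i^2}{16M_i}-\frac{\xi_i}2\ge cnJ(v_i)-\frac{\xi_i}2.
$$
Summation proves (6).

*The statistic $W$: means.* Put $\nu_j=nN(s_j)$ and $b_j=nH(s_j)$. For $s=s_j$ and $|t|\le2r\le s/8$,
$$
E\Big[\psi'\Big(\frac{X-t}s\Big)\Bigm|S\Big]=\frac{s}{2S}\Big\{\psi\Big(\frac{S-t}s\Big)+\psi\Big(\frac{S+t}s\Big)\Big\}.
$$
This is at least $1/2$ if $S\le s/8$, because $\psi'\ge1/2$ on $[-1/4,1/4]$. It is nonnegative for larger $S$, and zero for $S\ge2s$. It is also at most 1 and is $C/s$-Lipschitz in $t$. Moreover,
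$$
(1-|t|/s)N(s)\le P(|X-t|\le s)\le N(s).
$$
Thus $\beta_j(t)=E\psi'((X-t)/s_j)/P(|X-t|\le s_j)$ satisfies
$$
cb_j/\nu_j\le\beta_j(t)\le Cb_j/\nu_j,\qquad |\beta_j(t)-\beta_j(0)|\le C2^{-j}\beta_j(0).
$$
Integrating the mean of $\psi'$ between $t$ and $0$ gives, for $t\in[-2r,-r)$,
$$
\alpha_j:=nE\psi((X-t)/s_j)\ge c2^{-j}b_j.
$$
Define
$$
\lambda_j(t)=\min\{\lambda,2^{-j}\beta_j(t)\},\qquad\lambda_j=\lambda_j(0),\qquad V=\sum_{j\ge4}\lambda_j2^{-j}b_j.
$$
Then
$$
|\lambda_j(t)-\lambda_j|\le C2^{-j}\lambda_j,\qquad \sum_j\lambda_j^2\nu_j\le CV,\qquad V\ge cn\eta\,\Gamma(r). \tag{7}
$$
For the last inequality, use $\lambda=\eta/\varepsilon$. The terms of $\Gamma(r)$ with $s<16r$ are bounded by a constant times the term at $16r$.

*The statistic $W$: fluctuations.* Put $u_j=\sqrt{\nu_j(y+j)}$. Except with probability $Ce^{-y}$, for all $j\ge4$ and all intervals $I\subset[-2s_j,2s_j]$,
$$
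\big|\#\{X_i\in I\}-nP(X\in I)\big|\le Cu_j. \tag{8}
$$
Indeed, Bernstein's inequality bounds the deviation of the total count in the window by $C(u_j+y+j)$, except with probability $2e^{-y-j}$. By (4) this deviation is also at most $\nu_j$, hence at most $Cu_j$. Conditionally on the count, use the inequality $P(\|F_m-F\|_\infty>a)\le2e^{-2ma^2}$ for an empirical distribution function (Massart, 1990). Summing the exceptional probabilities over $j$ gives (8).

By (8) and integration by parts, a function supported in the window with total variation $v$ has a sample sum within $Cvu_j$ of its mean. Write $A_j(t)=\sum_i\psi((X_i-t)/s_j)$. The function $\psi((\cdot-t)/s_j)-\psi(\cdot/s_j)$ has variation at most $C2^{-j}$. Also, (5) gives $\nu_j/4\le M(t,s_j)\le4\nu_j$. Consequently, uniformly in $t$ and $\mathbf Y$,
$$
|A_j(t)-\alpha_j|\le Cu_j,\qquad |A_j(t)-\alpha_j-A_j(0)|\le C2^{-j}u_j,\qquad
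|\hat\beta_j-\beta_j(t)|\le C\frac{u_j+k}{\nu_j}. \tag{9}
$$
By (3), (7) and Bernstein's inequality, except with probability $2e^{-y}$,
$$
\Big|\sum_j\lambda_jA_j(0)\Big|\le C(\sqrt{Vy}+y). \tag{10}
$$

Let $\Delta_j=|\hat\lambda_j-\lambda_j(t)|$. It is at most $\min\{\lambda,C2^{-j}(u_j+k)/\nu_j\}$. Since $\min(a,b)^2\le ab$ and $\lambda k=z\le y$,
$$
\Delta_j^2\nu_j\le C2^{-j}(y+j). \tag{11}
$$
Combining (7) and (9)–(11),
$$
\Big|\sum_j\hat\lambda_j\{A_j(t)-\alpha_j\}\Big|
\le\Big|\sum_j\lambda_jA_j(0)\Big|+C\sum_j(2^{-j}\lambda_j+\Delta_j)u_j
\le C(\sqrt{Vy}+y).
$$

If $\hat\beta_j\ge\beta_j(t)/2$, then $\hat\lambda_j\ge c\lambda_j$. Otherwise (9) gives $b_j\le C\max(u_j,k)$, and the $j$th term of $V$ is at most $C2^{-j}(y+j)$. Hence $\sum_j\hat\lambda_j\alpha_j\ge cV-Cy$.

By (3), the sums of $\hat g$ over $\mathbf X$ and over $\mathbf Y$ differ by at most $4\lambda k\le4y$. Therefore
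$$
\sum_i\hat g(Y_i)\ge cV-Cy,\qquad
\sum_i\hat g(Y_i)^2\le8\sum_j\hat\lambda_j^2\nu_j\le C(V+y).
$$
It follows that
$$
W(t,r,\lambda)\ge cV-Cy\ge cn\eta\,\Gamma(r)-Cy. \tag{12}
$$

*Conclusion.* We have $n\eta=K_0z$ and $y\le z+\log_2(r/h)$. By (2), (6) and (12),
$$
U(t,r)+W(t,r,\lambda)\ge(cK_0-C)\{z+\log_2(r/h)\}>2y
$$
for large $K_0$. The exceptional probabilities $Ce^{-y}$ sum to $Ce^{-z}$ over the scales $r\ge\sigma$. □

## 4 Minimax Radius under Contamination

We now show that the critical scale describes what is possible when both $f$ and $\varepsilon$ are known. A narrow peak can separate two given locations and still be impossible to find, so the lower bound uses mixtures of locations. We bound the mixture likelihood ratio under the alternative, an idea familiar from size-biasing arguments for branching processes (Lyons, Pemantle and Peres, 1995).

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ such that, for $f\in\mathcal F$, $\varepsilon\ge0$ and $e^{-m}\le\delta\le1/3$,*
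$$
\frac1{16}\,\sigma_f\Big(c_1\big(\varepsilon+\tfrac Lm\big),\,c_1\tfrac Lm,\,L\Big)
\le R_f(m,\varepsilon,\delta)\le
\sigma_f\Big(C_1\big(\varepsilon+\tfrac Lm\big),\,C_1\tfrac Lm,\,L\Big).
$$

*Proof. Upper bound.* Put $z=L+C$ with $C$ large. A sample from $P$ can be coupled with a sample from $f_\theta$ so that they differ in at most $2\varepsilon m+z$ entries, except with probability $e^{-z}$. Choose a scale $\lambda$ such that $k=z/\lambda$ lies between two and four times this number. Let $\sigma$ be as in Lemma 3 with $n=m$. By Lemma 1(3), $\sigma$ is at most the asserted upper bound, and we may assume it is finite.

Say that a sample passes at $t$ if $\max\{U(t,r),W(t,r,\lambda)\}\le z+\log_2(r/\sigma)$ for all scales $r\ge\sigma$. Consider the set of $t$ at which the observed sample can be made to pass by at most $k/2$ replacements. Except with probability $Ce^{-z}\le\delta$, Lemma 2 shows that this set contains $\theta$, and Lemma 3 shows that it lies in $[\theta-\sigma,\theta+\sigma]$. Its infimum, or zero if that is not finite, is the required estimator.

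*Lower bound.* If $\varepsilon\ge1/2$, the density $(f_\theta+f_{\theta'})/2$ is allowed at both $\theta$ and $\theta'$, so $R_f=\infty$. Assume that $\varepsilon<1/2$ and that some estimator attains radius $r_*>0$. Let $\sigma$ be the scale in $[8r_*,16r_*)$.

*Step 1: Poisson sampling.* Let $\mu=Cm$, and let $\mathrm{Poi}(g)$ be the law of the Poisson process with intensity $\mu g$. Suppose that $0\le g\le f_\theta$ and $\int(f_\theta-g)\le\varepsilon$. Then $g/\int g$ is within total variation $\varepsilon$ of $f_\theta$.

Order the points at random, apply the estimator to 441 blocks of size $m$, and take the median. For a suitable $C$, there are too few points with probability at most $e^{-22m}\le e^{-22L}$. The median errs by more than $r_*$ with probability at most $\{4\delta(1-\delta)\}^{441/2}\le e^{-22L}$.

Removing a further mass $L/\mu$ from $g$ multiplies the probability of any event by at most $e^L$, because the removed process is empty with probability $e^{-L}$. We thus have an estimator whose error exceeds $r_*$ with probability at most $e^{-20L}$ under $\mathrm{Poi}(g)$, whenever
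$$
0\le g\le f_\theta,\qquad\int(f_\theta-g)\le\varepsilon+L/\mu. \tag{13}
$$

Let $\kappa$ be a small absolute constant. Define $\Phi$ and $\Gamma$ using $\eta=\kappa L/\mu$ and $\varepsilon_1=100\kappa(\varepsilon+L/\mu)$. We claim that every scale $r\ge\sigma$ satisfies (2) for some scale $h\le r$. Suppose instead that, for some $r\ge\sigma$,
$$
\Phi(h,r)+\Gamma(r)<1+\log_2(r/h)/L\qquad\text{for all scales }h\le r. \tag{14}
$$

*Step 2: the wide part of $f$.* Let $\rho$ be the smallest scale with $H(\rho)\ge\varepsilon_1$, so that $H(\rho)<8\varepsilon_1$. Put
$$
s_0=\max(r,\rho),\qquad q=\min\{f,f(s_0)\},\qquad b=\min\{f,f(\rho)\}-q.
$$
We consider shifts $|\theta|\le r/2$. For $|x|<s_0/2$, the value $q(x-\theta)$ does not depend on $\theta$. For a scale $s\ge s_0$, let $E_s=\{s/2\le|x|<s\}$. On $E_s$ the derivative $q'(x-\theta)$ vanishes unless $s/4\le|x-\theta|\le2s$. Lemma 1 gives
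$$
\int_{E_s}|q'(x-\theta)|\,dx\le\frac{Ca_s}r,\qquad
\int_{E_s}\frac{q'(x-\theta)^2}{q(x-\theta)}\,dx\le\frac{Ca_s^2}{r^2N(s)}. \tag{15}
$$

Call $s$ *erased* if the minimum in its term of $\Gamma(r)$ equals $a_s/\varepsilon_1$. Taking $h=r$ in (14) shows that $\Gamma(r)<1$. So the sum of $a_s$ over erased scales is at most $\varepsilon_1$, and the sum of $a_s^2/N(s)$ over the others is at most $\eta$.

Let $p_\theta(x)=\min_{|v|\le r/2}q(x-v)$ on the erased sets $E_s$, and $p_\theta(x)=q(x-\theta)$ elsewhere. By (15), the function $g_\theta=p_\theta+b(\cdot-\theta)$ is obtained from $f_\theta$ by removing mass at most $C\varepsilon_1$. It satisfies (13) for small $\kappa$. Differentiating $\sqrt{p_\theta}$ in $\theta$ and using (15) also gives
$$
\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le C\eta\,(\theta-\theta')^2/r^2. \tag{16}
$$

Write $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ for the affinity, and $\oplus$ for independent superposition of point processes. We use
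$$
\mathcal A\{\mathrm{Poi}(g),\mathrm{Poi}(g')\}=\exp\Big\{-\frac\mu2\int(\sqrt g-\sqrt{g'})^2\Big\}.
$$
By data processing, the affinity of two superpositions is at least the product of the affinities of their components.

Put $\omega=re^{-20L}/8$. Let $P_\pm$ and $B_\pm$ be the mixtures of $\mathrm{Poi}(g_\theta)$ and of $\mathrm{Poi}(b(\cdot-\theta))$, respectively, with $\theta$ uniform on $\pm r/4+[-\omega,\omega]$. Put $\tilde P_\pm=\mathrm{Poi}(p_{\pm r/4})\oplus B_\pm$. By (16) and $\mathrm{TV}^2\le1-\mathcal A^2$,
$$
\mathrm{TV}(P_\pm,\tilde P_\pm)\le\sqrt L\,e^{-20L}. \tag{17}
$$

*Step 3: the narrow part of $f$.* We show that
$$
\mathcal A(\tilde P_+,\tilde P_-)\ge e^{-4L}. \tag{18}
$$
If $\rho\ge r$, then $b=0$ and (16) suffices. Suppose that $\rho<r$. By (14), $J(r)\le\eta$, while $H(r)\ge\varepsilon_1\ge100\eta$. Hence $H(r)\le N(r)/100$, and
$$
4rf(2r)=N(2r)-H(2r)\ge0.92N(r).
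$$
Let $u$ equal $u_0=\bar f(r)/10$ on $[-3r/2,3r/2]$ and zero elsewhere. On this interval $p_\theta\ge f(2r)\ge4u_0$. Subtracting $2u$ from both intensities in (16) therefore at most doubles its left side. Write
$$
\begin{aligned}
\tilde P_+&=\mathrm{Poi}(p_{r/4}-2u)\oplus\{\mathrm{Poi}(u)\oplus B_+\}\oplus\mathrm{Poi}(u),\\
\tilde P_-&=\mathrm{Poi}(p_{-r/4}-2u)\oplus\mathrm{Poi}(u)\oplus\{\mathrm{Poi}(u)\oplus B_-\}.
\end{aligned}
$$
The first components have affinity at least $e^{-L}$ for small $\kappa$. It remains to prove that $\mathcal A\{\mathrm{Poi}(u)\oplus B_\pm,\mathrm{Poi}(u)\}\ge e^{-3L/2}$.

This affinity equals $EZ^{-1/2}$ under $\mathrm{Poi}(u)\oplus B_\pm$, where
$$
Z=E_{\theta'}\Big[e^{-\mu\int b}\prod_x\Big\{1+\frac{b(x-\theta')}{u_0}\Big\}\Big].
$$
The product is over the observed points, and $\theta'$ is an independent copy of $\theta$. By (1), the points of $B_\pm$ can be generated by drawing Poisson half-widths $S_i$ with intensity $\mu\,dH$ on $(\rho,r]$, and then drawing $x_i$ uniformly from $\theta+[-S_i,S_i]$.

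Let $D=|\theta-\theta'|$ and $v_i^*=\max(S_i,D/2)$. The conditional mean of $b(x_i-\theta')$ is at most $\bar f(v_i^*)-f(r)$. If $S_i\ge D/2$, this holds because the average of $b$ over an interval is largest when the interval is centered. If $S_i<D/2$, it holds because $|x_i-\theta'|\ge D/2$.

Averaging over the points of $\mathrm{Poi}(u)$ cancels the factor $e^{-\mu\int b}$. Since $u_0\ge f(r)/10$ and $1+10a\le(1+a)^{10}$ for $a\ge0$,
$$
E[Z\mid\theta,(S_i)]\le E_{\theta'}\prod_i\Big\{\frac{\bar f(v_i^*)}{f(r)}\Big\}^{10}. \tag{19}
$$
By (1) and $H(r)\le N(r)/100$, for $v\le r$,
$$
\log\frac{\bar f(v)}{f(r)}\le\int_v^r\frac{H(s)}{N(s)}\frac{ds}s+\frac{2H(r)}{N(r)}.
$$

For a unit Poisson process $\Pi$, the ratio $\Pi(a)/a$ is a reverse martingale with mean 1. By Doob's inequality, with probability at least $1/2$, we have $\#\{S_i\le s\}\le2\mu H(s)$ for all $s$. On this event the logarithm of the product in (19) is at most
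$$
C\mu\Big\{\int_{\max(\rho,D/2)}^rJ(s)\frac{ds}s+J(r)\Big\}
\le C\mu\eta\,\Phi(h,r)\le C\kappa\{L+\log(2r/D)\}.
$$
Here $h$ is the smallest scale that is at least $D/2$, and the last step uses (14). Choose $\kappa$ so that $C\kappa\le1/40$. The right side of (19) is then at most
$$
e^{L/40}\cdot\tfrac{40}{39}(2r/\omega)^{1/40}\le e^L.
$$
Conditional Jensen's inequality gives $EZ^{-1/2}\ge\frac12e^{-L/2}\ge e^{-3L/2}$. This proves (18).

By (17), (18) and $1-\mathrm{TV}\ge\mathcal A^2/2$, every test between $P_+$ and $P_-$ has total error at least
$$
\tfrac12e^{-8L}-2\sqrt L\,e^{-20L}>2e^{-20L}.
$$
However, $|\theta|>r/8\ge r_*$ under both mixtures. The sign of the estimator from Step 1 thus has total error at most $2e^{-20L}$. This contradiction proves the claim.

*Step 4: reaching $h\le\sigma$.* Starting at $r_0=r$, choose $h_i\le r_i$ as in the claim. While $h_i>\sigma$, put $r_{i+1}=h_i/2$. Let $h\le\sigma$ be the last $h_i$. Adding the inequalities and using $L\ge1$ gives
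$$
\Phi(h,r)+\sum_i\Gamma(r_i)\ge1+\log_2(r/h)/L.
$$
A scale $s\le r$ contributes at most $(r_i/s)^2J(s)/\eta$ to $\Gamma(r_i)$, and does so only if $r_i\le s$. A scale $s>r$ contributes at most $r_i/r$ times its contribution to $\Gamma(r)$. So the left side is at most $3\{\Phi(h,r)+\Gamma(r)\}$.

Dividing $\varepsilon_1$ and $\eta$ by 3 multiplies both sums by at least 3. Hence $\sigma_f(\varepsilon_1/3,\eta/3,L)\le\sigma<16r_*$. Apply Lemma 1(3) and take the infimum over $r_*$. □

## 5 The Adaptive Estimator

If $f$ were known, one could adapt to $\varepsilon$ by comparing estimators at dyadic contamination levels, following Lepski (1990). That method needs the radii $R_f$. We instead minimize the number of replacements needed for acceptance, a minimum distance principle in the sense of Donoho and Liu (1988).

For $n\ge3$, fix the threshold
$$
z=L+3\log\log n+C_0,
$$
where $C_0$ is a sufficiently large absolute constant.

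**Definition 5.** *Let $d(t;\mathbf Y)$ be the least number of entries of $\mathbf Y$ that must be replaced to obtain a sample that accepts $t$, and let $\mathcal C_k=\{t:d(t;\mathbf Y)\le k\}$. Take any pilot estimator $\tilde\theta$. The **adaptive estimator** $\hat\theta$ is obtained by projecting $\tilde\theta$ onto the closed convex hull of the minimizers of $d(\cdot\,;\mathbf Y)$, and then onto $[Y_{(\lceil n/4\rceil)},Y_{(n+1-\lceil n/4\rceil)}]$.*

The sample $(t,\dots,t)$ accepts $t$. Thus $d$ takes values in $\{0,\dots,n\}$ and its minimum is attained.

**Theorem 5.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\mathbf X$ be a sample of size $n\ge3$ from $f_\theta$, $f\in\mathcal F$, and let $m$ be an integer with*
$$
L\le m\le\frac{c_2\,n}{1+(\log\log n)/L}.
$$
*With probability at least $1-\delta/2$, simultaneously for all $\varepsilon\ge0$ and all $\mathbf Y$ obtained from $\mathbf X$ by $k\le2\varepsilon n+z$ replacements,*
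$$
|\hat\theta-\theta|\le16\,R_f(m,C_2\varepsilon,\delta). \tag{20}
$$
*On the same event $\theta\in\mathcal C_k$, and every point of $\mathcal C_k$ satisfies the bound (20).*

*Proof.* For a scale $\lambda\le1$, put $\sigma_\lambda=\sigma_f(K_0z/(\lambda n),K_0z/n,z)$. Consider the event on which:

- $\mathbf X$ accepts $\theta$;
- the conclusion of Lemma 3 holds for every scale $\lambda\in[1/n,1]$ with $\sigma_\lambda<\infty$;
- at least $0.4n$ clean observations lie on each side of $\theta$.

Its complement has probability at most $C(\log n)^2e^{-z}+2e^{-n/50}$. The assumption on $m$ gives $z/n\le Cc_2L/m\le Cc_2$. The probability is therefore at most $\delta/2$ if $C_0$ is large and $c_2$ is then chosen small.

On this event $d(\theta;\mathbf Y)\le k$, so $\theta$ and all minimizers of $d$ belong to $\mathcal C_k$. We may assume that the right side of (20) is finite. Choose $\lambda$ such that $z/\lambda$ lies between two and four times $2\varepsilon n+z$. For large $C_2$ and small $c_2$,
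$$
\frac{K_0z}{\lambda n}\le c_1\Big(C_2\varepsilon+\frac Lm\Big),\qquad\frac{K_0z}n\le c_1\frac Lm.
$$
Lemma 1(3) and Theorem 4 give $\sigma_\lambda\le16R_f(m,C_2\varepsilon,\delta)$. Since $\sigma_\lambda$ is finite, $K_0z/(\lambda n)<1$. Hence $\lambda>1/n$ and $k\le n/20$.

Every $t\in\mathcal C_k$ is accepted by a sample within $2k\le z/\lambda$ replacements of $\mathbf X$. Lemma 3 forces $|t-\theta|\le\sigma_\lambda$. The first projection in Definition 5 therefore lies within $\sigma_\lambda$ of $\theta$. At least $0.35n$ entries of $\mathbf Y$ lie on each side of $\theta$. So the second projection is onto an interval containing $\theta$, and cannot increase the error. □

By Lemma 2, the coverage of $\mathcal C_k$ needs only symmetry and unimodality. Thus rejecting $t$ when $d(t;\mathbf Y)>k$ keeps its level under any $k$ replacements. Also, $\min_td(t;\mathbf Y)$ is a lower confidence bound for the number of replacements, and plays the role of the QIF goodness-of-fit statistic.

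**Corollary.** *Let $f\in\mathcal F$.*

(1) (Contaminated distributions) *If $\mathbf Y$ is a sample from $P$ with $\mathrm{TV}(P,f_\theta)\le\varepsilon$, and $m$ is as in Theorem 5, then (20) holds with probability at least $1-\delta$.*

(2) (Breakdown) *The replacement breakdown point of $\hat\theta$ is at least $1/4$.*

(3) (Efficiency) *Fix $\delta$ and $f$, and suppose that $f$ has finite Fisher information, there is no contamination, and $\tilde\theta$ is $\sqrt n$-consistent. Then $P(\hat\theta=\tilde\theta)\to1$.*

*Proof.* (1) Couple $\mathbf Y$ with a clean sample. They differ in more than $2\varepsilon n+z$ entries with probability at most $e^{-z}\le\delta/2$.

(2) After fewer than $\lceil n/4\rceil$ replacements, both order statistics in Definition 5 remain in the range of the original sample.

(3) Fix $a>0$ and put $t_\pm=\theta\pm a/\sqrt n$. By Lemma 2, a sample centered at $t_\pm$ rejects $t_\pm$ with probability $O(1/\log n)$. Finite Fisher information makes its law and $f_\theta^n$ mutually contiguous. So, with probability tending to one under $f_\theta^n$, we have $d(t_-;\mathbf X)=d(t_+;\mathbf X)=0$. The interval between the sample quartiles also contains $[t_-,t_+]$ with probability tending to one. Neither projection moves a pilot in this interval. Let $a\to\infty$. □

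In particular, an efficient mean–median QIF pilot retains its efficiency at the normal model. With the pilot of Stone (1975), $\hat\theta$ is asymptotically efficient at every $f\in\mathcal F$ with finite Fisher information.

## 6 Necessity of the Iterated Logarithm

The last result shows that the sample size factor in Theorem 5 has the right order, for each fixed $\delta$, with constants that do not depend on $\delta$. The construction has about $\log m$ nested peaks. At each contamination level the finest peak that survives must be trusted, but on clean data one of the many peaks is likely to appear displaced. Mixing over resolution levels produces an iterated logarithm in a similar way in adaptive testing (Spokoiny, 1996).

**Theorem 6.** *For every $K\ge1$ there is $c_K>0$ with the following property. For each $\delta\in(0,1/3]$ and all sufficiently large $m$, there is a finite normal scale mixture $f$ such that, if*
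$$
n\le c_K\,\frac{m\log\log m}{L},
$$
*then no estimator $T$ based on $n$ observations, even one that knows $f$, satisfies*
$$
P^n\{|T-\theta|>K\,R_f(m,K\varepsilon,\delta)\}\le\tfrac13 \tag{21}
$$
*for all $\varepsilon\ge0$, all $\theta$, and all $P$ with $\mathrm{TV}(P,f_\theta)\le\varepsilon$.*

*Proof.* We choose a scale $A\ge4$ large in terms of $K$, and then $B$ large in terms of $A$. Let $\zeta$ be the scale with $BL/m\le\zeta^2<4BL/m$. Put
$$
D=\Big\lfloor\frac{\log(1/\zeta)}{2\log A}\Big\rfloor,\qquad h_j=\zeta A^{-j},\qquad w_j=\zeta\sqrt{h_j}\qquad(1\le j\le2D).
$$
Then $\zeta^2\le w_j\le h_j$, and $w_0=1-\sum_{j\ge1}w_j\ge1/2$ for large $m$. With $\varphi_h$ denoting the $N(0,h^2)$ density, let
$$
f=w_0\varphi_1+\sum_{j=1}^{2D}w_j\varphi_{h_j}.
$$
Since $\sum_jw_j/h_j\le2$, we have $N(s)\le Cs$. Since $H$ is linear in $f$, we have $H(h_j)\ge c_3w_j$ and $H(1)\ge c_3$ for an absolute constant $c_3>0$.

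We first show that, for an absolute constant $c_4>0$,
$$
R_f(m,\varepsilon,\delta)\le h_j\qquad\text{whenever }\varepsilon\le c_4w_j. \tag{22}
$$
By Theorem 4 it suffices to check (2) with $h=\sigma=h_j$, $\eta=C_1L/m$ and $\varepsilon'=C_1(\varepsilon+L/m)$. For small $c_4$ and large $B$, we have $\varepsilon'\le c_3w_j$. Each scale $h_i$ with $h_j\le h_i\le r$ then contributes at least $cB\ge2\log_2A$ to $\Phi(h_j,r)$. These terms add up to at least $1+\log_2\{\min(r,\zeta)/h_j\}$, which settles $r\le\zeta$.

For $r>\zeta$ we need a further $\log_2(r/\zeta)$. If $r\le1$, the term $s=1$ of $\Gamma(r)$ is at least $\min(cBr^2/\zeta^2,r/w_j)\ge r/\zeta$. If $r>1$, each scale in $[1,r]$ contributes at least $\zeta^{-2}$ to $\Phi(h_j,r)$. Both amounts suffice, so (22) holds.

For $D<j\le2D$, put $\theta_j=3Kh_j$. Let $P_j$ be obtained from $f$ by shifting only the components $0$ and $j$ to $\theta_j$. For large $A$,
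$$
\mathrm{TV}(P_j,f_{\theta_j})\le\sum_{1\le i<j}w_i\frac{\theta_j}{h_i}+\sum_{i>j}w_i\le CKA^{-1/2}w_j\le\frac{c_4w_j}K.
$$
Suppose that (21) holds. By (22), $T\ge2Kh_j>Kh_{2D}$ with probability at least $2/3$ under each $P_j^n$. With $\varepsilon=0$, we also have $|T|\le Kh_{2D}$ with probability at least $2/3$ under $f^n$. Hence
$$
\mathrm{TV}\Big(f^n,\frac1D\sum_{j=D+1}^{2D}P_j^n\Big)\ge\frac13. \tag{23}
$$

We show that the left side tends to zero as $m\to\infty$. Note that $n\zeta^2\le4Bc_K\log\log m$ and $\log D\sim\log\log m$. Put $\Delta_j=w_j\{\varphi_{h_j}(\cdot-\theta_j)-\varphi_{h_j}\}$. The densities $P_j$ and $f+\Delta_j$ differ only in the shift of component 0. Convexity of the Kullback–Leibler divergence and Pinsker's inequality give
$$
\mathrm{TV}\{P_j^n,(f+\Delta_j)^n\}\le\sqrt n\,\theta_j\le3K\sqrt n\,\zeta A^{-D}\to0.
$$

Since $f\ge\varphi_1/2$, for large $m$ we have $\sup|\Delta_j|/f\le Cw_j/h_j$. Also $\int|\Delta_l|\le2w_l$. For $l\ge j$ it follows that
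$$
\Big|\int\frac{\Delta_j\Delta_l}f\Big|\le C\frac{w_jw_l}{h_j}=C\zeta^2A^{-(l-j)/2}.
$$
The $\chi^2$ divergence of $D^{-1}\sum_j(f+\Delta_j)^n$ from $f^n$ is therefore
$$
\frac1{D^2}\sum_{j,l}\Big(1+\int\frac{\Delta_j\Delta_l}f\Big)^n-1
\le\frac3{\sqrt D}\,e^{Cn\zeta^2}+\exp\big(Cn\zeta^2A^{-\sqrt D/2}\big)-1,
$$
where the pairs with $|j-l|\le\sqrt D$ have been counted separately. Choose $c_K$ so that $Cn\zeta^2\le\frac14\log D$ for large $m$. The divergence then tends to zero, which contradicts (23). □
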